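# VERIFYING WITHOUT THE PROPOSAL: LOSSLESS SPECULATIVE DECODING FROM ESTIMATED DRAFT PROBABILITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Block verification needs the exact prefix probabilities of the proposal. Multi-path methods built on it therefore use selectors whose induced proposal has a closed form. We show that estimates suffice. We introduce *Witness Verification* (WV), which is exactly lossless for any drafter that keeps its sampling trace and has an importance sampler for its prefix probabilities. The weights must be computable but may be arbitrarily noisy. For block length $L$, WV uses one target pass and at most $3L$ estimates in expectation. Its retained mass is the expectation of the block-verification formula evaluated at the estimates. For every black-box selector over $K$ independent paths from a known autoregressive drafter, WV attains a $1-\varepsilon$ fraction of that selector's optimal block efficiency with $O(KL\log(2L)/\varepsilon)$ expected selector calls, whatever the vocabulary size. For $K,L\ge2$, large vocabularies and small $\varepsilon$, every verifier of the selected path with these guarantees needs $\Omega(KL/\varepsilon)$ calls in the worst case.

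## 1 INTRODUCTION

A large language model produces one token per forward pass. Speculative decoding obtains several: a cheap drafter guesses a block, the target scores it in one pass, and a verifier keeps a prefix and adds one token so that the output follows the target exactly (Leviathan et al., 2023; Chen et al., 2023). This paper concerns what the verifier must know about the drafter.

Block Verification (BV) is the optimal verifier for one path (Sun et al., 2025). It extends to $K$ paths by selecting one and verifying it against the proposal that the selection induces. BV needs this proposal exactly, and that need has shaped the design of selectors. GBV uses lexicographic rankings (Thomas et al., 2026). Sequential Martingale Selection (SMS) uses bounded, locally conserved gates, whose optimum is guaranteed a fraction $1-(1-1/K)^{K-1}$ of the best possible gain (Anonymous, 2026). A general selector, such as a learned reranker or a constraint checker, has no comparable formula. The same obstacle arises for drafters that use latent variables or fill positions out of order. One can always verify a draft as if it were deterministic, but then even a perfect drafter may yield fewer than two tokens per pass.

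Removing the need for exact probabilities raises three questions. *First, can estimates replace the proposal?* Substituting an unbiased estimate into BV biases the output, and the correction step involves tokens that were never drafted. *Second, which selectors can be verified?* The induced proposal lives on exponentially many prefixes, so it cannot be learned during decoding. *Third, how many calls are necessary?* A verifier that is exact for every selector must guard against behavior it has not observed.

**Contributions.** We answer these questions with *Witness Verification* (WV) and a nearly matching lower bound.

First, we prove that any importance sampler with computable weights can replace the proposal, provided the drafter's trace is kept (Theorems 1 and 2). Estimation noise lowers block efficiency according to an exact formula and has no effect on the output distribution.

Second, we verify every selector over $K$ independent paths from a known drafter, using only black-box calls to the selector (Theorem 5). WV comes within a factor $1-\varepsilon$ of BV with the true induced proposal. It makes $O(KL\log(2L)/\varepsilon)$ calls in expectation and reads target probabilities only along the selected path. For $K,L\ge2$, vocabulary size at least $KL$, and $\varepsilon\le1/48$, this is optimal up to the logarithm among verifiers of the selected path that are lossless for all selectors (Theorem 7).

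Finally, the calls need not be sequential. With high probability, one batch of polynomially many calls suffices (Proposition 6).

## 2 RELATED WORK

**Single-Path and Multi-Path Verification.** Sun et al. (2025) introduced BV, and Soen et al. (2026) adapt it to continuous diffusion models. The decomposition into selection and verification is due to Khisti et al. (2025) for tokens and Thomas et al. (2026) for blocks. The closest work is SMS (Anonymous, 2026), from which we take the retained-mass viewpoint and the bounded prefix density of a selector. RheoSampling (Hu et al., 2026) designs tree pruning so that the law of a sampled token remains known. These methods all work with explicit proposal probabilities.

**Exact Sampling from Estimates.** Pseudo-marginal MCMC preserves a stationary distribution using unbiased density estimates (Beaumont, 2003; Andrieu & Roberts, 2009). We borrow its device of including a retained trace among fresh importance samples (Andrieu et al., 2010), and the auxiliary level of slice sampling (Neal, 2003; Murray & Graham, 2016). Verification asks for something different from stationarity: an exact target sample, in finite time, that shares a long prefix with a given draft.

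**Couplings and Bernoulli Factories.** Sampling the residual of a maximal coupling by rejection is classical (Thorisson, 2000; Jacob et al., 2020). Our correction loop extends this method in the manner of the involution principle (Garsia & Milne, 1981). The preprint arXiv:2612.50499 studies exact coupling from two streams of samples. Bernoulli factories produce exact outputs from unknown coins (Keane & O'Brien, 1994). For linear functions of one coin, their cost has the same $1/\varepsilon$ dependence as ours (Huber, 2016). Our tests use the Gamma-distributed estimates of Huber (2017).

## 3 PRELIMINARIES

**Setup and notation.** Fix a context, a finite vocabulary $\mathcal V$, a block length $L$, and a target with conditionals $p(\cdot\mid s)$. A *drafter* samples a trace $\omega\sim P$ from a countable set and outputs $X=X(\omega)\in\mathcal V^L$. The trace records its random choices. Write $X\succeq s$ if $s$ is a prefix of $X$, and define

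$$\nu_s(\omega):=P(\omega)\mathbf 1\{X(\omega)\succeq s\},\qquad r(s):=\sum_\omega\nu_s(\omega).$$

Thus $r$ is the proposal. A verifier outputs $X_{1:\tau}$ followed by one token. Let $Y$ be this output completed to length $L+1$ by sampling from $p$. The verifier is *lossless* if $Y\sim p$. We assume exact real arithmetic and exact sampling from known distributions.

**Retained mass.** For $|s|=t$, let $\mu(s):=\Pr(X\succeq s,\ \tau\ge t)$. Block efficiency is $\mathrm{BE}:=\mathbb E[\tau+1]=\sum_{s\in\mathcal V^{\le L}}\mu(s)$. Put $p_j(s):=p(s_{j+1:t}\mid s_{1:j})$. Every lossless verifier satisfies

$$\mu(s)\le\mu_r(s):=\min_{0\le j\le t}r(s_{1:j})\,p_j(s),\tag{1}$$

and BV attains equality (Thomas et al., 2026; Anonymous, 2026). Appendix C.1 recalls the proof of the inequality. Our benchmark is $J(r):=\sum_s\mu_r(s)\ge1$.

Treating the draft as deterministic gives only $\mu(s)=r(s)p(s)$. When $p=r$ is uniform and $|\mathcal V|\ge2$, this yields $\mathrm{BE}<2$, although $J(r)=L+1$.

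**Selectors.** Let $q$ be an autoregressive drafter with known conditionals. A *selector* $\Gamma$ is any randomized map from $K$-tuples of paths to an index. Applied to $K$ independent paths from $q$, it induces the proposal $r=q^\Gamma$. A *call* runs $\Gamma$, with fresh randomness, on a tuple chosen by the verifier.

Computing $q^\Gamma$ is #P-hard already for $K=2$. Take $q$ uniform on bit strings, and let $\Gamma$ prefer a path satisfying a circuit $F$, with ties broken uniformly. Then $q^\Gamma(x)=q(x)\bigl(1+F(x)-\mathbb E_qF\bigr)$.

## 4 WITNESS VERIFICATION: CAN ESTIMATES REPLACE THE PROPOSAL?

Direct substitution fails even for one token. Take $p=r=(3/4,1/4)$, and estimate $r$ without bias by the point mass at a fresh draft. The usual acceptance and correction rules then output the second token with probability $11/32$. We therefore rebuild verification from two operations that tolerate noise.

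### 4.1 Balanced Tests and Levels

Each prefix $s$ has two randomized procedures, which use fresh randomness whenever they run.

- The *test* $T_s$ receives a level $b\in(0,\infty]$. It either fails or returns a trace, called a *witness*. Let $T_s(b,\omega)$ be the probability of returning $\omega$, and let $\pi_s(b):=\sum_\omega T_s(b,\omega)$. The test always fails at $b=\infty$.
- The *level sampler* $S_s$ receives a trace $\omega$ with $\nu_s(\omega)>0$. It returns a level in $(0,\infty]$ with law $S_s(\omega,db)$.

The pair is *balanced* if, for every $\omega$,

$$\nu_s(\omega)\,S_s(\omega,db)=T_s(b,\omega)\,db\qquad\text{on }0<b<\infty.\tag{2}$$

Informally, $T_s$ is a noisy answer to the question "is $r(s)\ge b$?", and $S_s$ is a noisy uniform draw from $(0,r(s))$. Balance requires the two kinds of noise to match. It does not require either to be small.

At the root, $S_\varnothing$ is uniform on $(0,1)$ and $T_\varnothing(b,\omega)=\mathbf 1\{b\le1\}P(\omega)$. The root's witness is never used and need not be generated.

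### 4.2 Complete Algorithm and Losslessness

WV carries a trace, a level and a tentative output from the end of the draft back to the root. When the level fails a test, a correction loop replaces the tentative output.

**Algorithm 1** Witness Verification

```
Require: the drafter's trace ω, its output X, and p(·|X[1:t]) for t = 0,…,L
 1: draw b ~ S_X(ω) and y ~ p(·|X);  out ← Xy
 2: for t = L−1, …, 0 do
 3:     s ← X[1:t];  b ← b / p(X[t+1] | s)            (b/0 = ∞)
 4:     if T_s(b) returns a witness ω′ then ω ← ω′
 5:     else loop
 6:         draw b ~ S_s(ω) and y ~ p(·|s)
 7:         if T_sy(b·p(y|s)) returns a witness ω′ then ω ← ω′
 8:         else out ← sy and leave the loop
 9: return out
```

**Theorem 1 (Losslessness and Exact Retained Mass).** *Suppose every prefix has a balanced pair. Then Algorithm 1 halts almost surely and is lossless. At each depth, the expected number of loop iterations is at most one. For $|s|=t$ and $p(s)>0$,*

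$$\mu(s)=p(s)\int_0^1\prod_{j=1}^t\pi_{s_{1:j}}\bigl(u\,p(s_{1:j})\bigr)\,du,\tag{3}$$

*and $\mu(s)=0$ if $p(s)=0$.*

Appendix A.1 gives the proof. The difficulty is that ordinary rejection sampling of the correction would need fresh traces conditioned on $X\succeq s$. Such traces are generally unavailable, and the trace in hand is biased because its level has just failed. Line 7 resolves this by passing each witness to the next iteration. The biases of successive iterations telescope, and the loop exits with exactly the missing mass.

### 4.3 Any Importance Sampler Suffices

A *guide* for a nonempty prefix $s$ is a samplable distribution $\eta_s$ on traces whose weight $w_s(\omega):=\nu_s(\omega)/\eta_s(\omega)$ can be computed. We set $w_s(\omega)=\infty$ if $\eta_s(\omega)=0<\nu_s(\omega)$, and call the guide *covering* if this never happens. Define

$$\hat r(s):=\frac1N\sum_{i=1}^Nw_s(\omega_i),\qquad\hat r(\varnothing):=1.$$

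The test draws $\omega_1,\dots,\omega_N$ independently from $\eta_s$. If $\hat r(s)\ge b$, it returns one of them with probability proportional to its weight. Otherwise it fails. The level sampler sets $\omega_1=\omega$, draws the other $N-1$ traces from $\eta_s$, and returns $U\hat r(s)$ with $U$ uniform on $(0,1)$.

**Theorem 2 (Verification from Importance Weights).** *For any guides and any $N\ge1$, WV is lossless and uses at most $3LN$ guide draws in expectation. With independent estimates drawn as in the tests,*

$$\mu(s)=\mathbb E\Bigl[\min_{0\le j\le|s|}\hat r(s_{1:j})\,p_j(s)\Bigr].\tag{4}$$

*If the guides are covering, then $\mathrm{BE}\to J(r)$ as $N\to\infty$. If also $\mathbb E_{\eta_s}[w_s^2]\le\kappa\,r(s)^2$ for all $s$, then*

$$\mu(s)\ge\Bigl(1-\sqrt{2\kappa\ln(L+1)/N}\Bigr)\mu_r(s)\qquad\text{for all }s.\tag{5}$$

Appendix A.2 gives the proof. Eq. (4) is the BV formula with estimates in place of probabilities. Errors enter through a minimum, so they do not compound along the block.

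Guides are often easy to construct. Suppose a drafter chooses positions in a state-dependent order and samples each chosen position once. Rerun it with the first $|s|$ positions clamped to $s$. The weight is then the product of the probabilities of the clamped tokens. For a drafter that is autoregressive given a discrete latent variable, redraw the latent variable and clamp in the same way.

The result also extends to several drafts scored by the target.

**Corollary 3 (Several Drafts).** *Run WV independently on $n$ independent drafts, with the same drafter and balanced pairs. Return the output of the run with the smallest final level. This is lossless, and its retained mass is Eq. (3) with $du$ replaced by $n(1-u)^{n-1}du$.*

Appendix A.3 gives the proof. In general, the efficiency of WV depends on the guide. For selectors, no assumption of that kind is needed.

## 5 PLANTED COINS: WHICH SELECTORS CAN BE VERIFIED?

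In this section $r=q^\Gamma$, and the trace is the selected path itself. Tests at prefixes with $q(s)=0$ always fail.

### 5.1 A Coin for Every Prefix

For $q(s)>0$, choose one of the $K$ slots uniformly and plant $s$ there, completed by sampling from $q$. Fill the other slots with independent paths from $q$ and call $\Gamma$. Declare *heads* if the planted slot is selected.

**Lemma 4 (Planted Coin).** *Heads has probability $r(s)/(Kq(s))$. Given heads, the planted path has law $\nu_s/r(s)$.*

Appendix B.1 gives the proof. The coin's bias is the prefix density of SMS divided by $K$, so this density can be sampled even when it cannot be computed. Flip the coin at the points of a simulated Poisson process of rate $Kq(s)$. The heads then form a Poisson process of rate $r(s)$, which we call the *clock* of $s$.

### 5.2 Sequential Tests Verify Every Selector

Estimating $r(s)$ to relative error $\varepsilon$ takes order $1/\varepsilon^2$ heads. Most levels are far from $r(s)$, however, and can be decided sooner. For $\varepsilon\in(0,1)$, set

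$$m:=\lceil\log_2(40/\varepsilon)\rceil,\qquad\delta_i:=2^{-i},\qquad k_i:=\bigl\lceil3\cdot4^i\ln(2L\cdot4^{m-i})\bigr\rceil,\qquad\beta:=\frac{\varepsilon}{2L^2}.$$

The *staged rule* examines numbers $Z_1,\dots,Z_m$ in order. At stage $i$, it fails if $Z_i>1+\delta_i$, passes if $i\ge2$ and $Z_i<1-\delta_i$, and otherwise continues. If it is undecided after stage $m$, it passes.

Let the $G_i$ be independent Gamma variables with shape $k_i$ and mean one. Let $\phi(v)$ be the probability of passing when $Z_i=vG_i$, and put $c:=\int_0^\infty\phi(v)\,dv$. Both depend only on $L$ and $\varepsilon$.

**Test.** Fail if $b<\beta q(s)$ or $b=\infty$. Otherwise apply the staged rule to $Z_i=cbH_i/k_i$, where $H_i$ is the time of the $k_i$-th head on a fresh clock. Stop a clock as soon as failure is certain. On passing, return the planted path of the first head.

**Level sampler.** Let $H$ be the time of the $(k_1-1)$-th head on a fresh clock. Set $b=3k_1U/(2cH)$ with $U$ uniform on $(0,1)$, and run the staged rule at level $b$ starting from stage 2. If it fails, start again. If it passes, return $b$ when $b\ge\beta q(s)$ and return $\infty$ otherwise.

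**Theorem 5 (Verification of Every Selector).** *Let $q$ be a known autoregressive drafter, and let $\Gamma$ be any selector over $K$ independent paths from $q$. For every target $p$ and every $\varepsilon\in(0,1)$, WV with these pairs is lossless and satisfies*

$$\mathrm{BE}\ge(1-\varepsilon)J(q^\Gamma),\qquad\mathbb E[\text{calls to }\Gamma]=O\!\left(\frac{KL\log(2L)}{\varepsilon}\right).\tag{6}$$

*The implied constant is absolute.*

Appendices B.2–B.5 give the proof. The selector may inspect complete paths and compare them in any way. It needs no conservation law, ranking or symmetry. If it does not itself use the target, selection can precede the target pass, and the target scores only one path.

### 5.3 One Batch of Calls

The staged rule is adaptive. A larger number of calls removes nearly all of the adaptivity.

**Proposition 6 (Parallel Verification).** *In the setting of Theorem 5, let $\gamma\in(0,1)$. There is a lossless verifier with $\mathrm{BE}\ge(1-\varepsilon)J(q^\Gamma)$ that issues one batch of $O(KL^4/(\gamma\varepsilon^2))$ calls after the target pass. With probability at least $1-\gamma$, it makes no further call.*

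Appendix B.6 gives the proof. We have not optimized the batch size.

## 6 LOWER BOUNDS: HOW MANY CALLS ARE NECESSARY?

### 6.1 The Cost of a Black-Box Selector

A *universal verifier* knows $p$ and $q$ completely, sees all $K$ candidates and the selected index, and calls $\Gamma$ adaptively on arbitrary tuples. It outputs a prefix of the selected path followed by one token. For every selector, it must halt almost surely and be lossless. The verifier of Theorem 5 is universal.

**Theorem 7 (Necessary Selector Calls).** *Let $K,L\ge2$ and $|\mathcal V|\ge KL$, and let $p$ and $q$ have uniform conditionals. Run a universal verifier on the selector that picks a uniform index, for which $J(q^\Gamma)=L+1$. Its number of calls $C$ satisfies*

$$\mathbb E[C]\ge K(\mathrm{BE}-3).\tag{7}$$

*If $\mathrm{BE}\ge(1-\varepsilon)(L+1)$ with $0<\varepsilon\le1/48$, then*

$$\mathbb E[C]\ge\frac{K(L-1)}{768\,\varepsilon}.\tag{8}$$

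Appendix C.2 gives the proof. Eq. (8) matches Theorem 5 up to the factor $\log(2L)$. It also shows that no universal verifier attains $J(q^\Gamma)$ on this instance at finite expected cost. The reason lies in Eq. (1): before accepting a token, the verifier must check that the selector has not suppressed that token's siblings. Different positions require different calls.

### 6.2 Samples Alone Are Insufficient

Guides and planted coins direct computation toward a chosen prefix. A fixed number of plain reruns of the drafter is much weaker.

**Proposition 8 (Sample-Only Verification).** *Suppose a verifier knows $p$, sees only $n$ independent paths from $r$, verifies the first, and is lossless for every $r$. Then $\mu(s)\le e\,n\,r(s)p(s)$. In particular, if $p=r$ is uniform and $|\mathcal V|\ge2$, then $\mathrm{BE}\le\log_{|\mathcal V|}(en)+3$.*

Appendix C.3 gives the proof. On this instance, a constant fraction of $J(r)$ requires a number of plain samples exponential in $L$.

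## 7 CONCLUSION

Lossless block verification does not require the exact proposal. A retained trace and computable importance weights suffice, and their noise affects only block efficiency. For black-box selectors over $K$ independent paths from a known drafter, the worst-case cost of near-optimal verification is $KL/\varepsilon$ calls, up to a logarithm in $L$, in the range of Theorem 7.

**Limitations and Scope.** We report no experiments and claim no wall-clock gain. Each selector call uses $K$ draft rollouts, and a selector that consults the target incurs target evaluations on every call. The costs in Theorems 2 and 5 are expectations. For general drafters, a poor guide can give poor block efficiency. Theorem 7 does not cover schemes that alter the selection, and we do not know whether the logarithm in Theorem 5 is necessary.

## A PROOFS FOR WITNESS VERIFICATION

### A.1 Proof of Losslessness and Exact Retained Mass

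For the analysis, complete the tentative output by sampling from $p$ whenever it is assigned, and call the result $Y$. After depth $t$ has been processed, $Y_{1:t}=X_{1:t}$. We prove by backward induction that the current trace, level and completion then satisfy

$$\Pr(\text{trace}=\omega,\ \text{level}\in db,\ Y=s\zeta)=\nu_s(\omega)\,S_s(\omega,db)\,p(\zeta\mid s)\tag{9}$$

for all $s\in\mathcal V^t$ and $\zeta\in\mathcal V^{L+1-t}$. The identity includes the atom at $b=\infty$. Line 1 establishes it for $t=L$.

Assume Eq. (9) at depth $t+1$, and fix $s\in\mathcal V^t$. For finite $b$, define

$$M(\omega,b,x,\omega'):=p(x\mid s)\,T_s(b,\omega)\,T_{sx}\bigl(b\,p(x\mid s),\omega'\bigr),$$

with $M=0$ when $p(x\mid s)=0$. This density describes both line 4 and line 7.

**The upward test.** By Eq. (9) and balance at $sx$, an incoming trace $\omega'$, a finite level $b'$ and the completion $sx\zeta$ have joint density $T_{sx}(b',\omega')p(\zeta\mid sx)$. If $b'=\infty$ or $p(x\mid s)=0$, line 4 fails. Otherwise substitute $b'=b\,p(x\mid s)$. The event that the incoming trace is $\omega'$, the rescaled level is $b$, the completion is $sx\zeta$, and line 4 returns $\omega$ has density

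$$M(\omega,b,x,\omega')\,p(\zeta\mid sx).\tag{10}$$

**One loop iteration.** Start an iteration from the measure $\nu_s$ on traces. By balance at $s$, the event that it starts at $\omega$, draws $b$ and $x$, and obtains the witness $\omega'$ has density $M(\omega,b,x,\omega')$. Let $Q(\omega,\omega')$ be the probability that an iteration started at $\omega$ continues with $\omega'$. Then

$$(\nu_sQ)(\omega')=\sum_{\omega,x}\int_0^\infty M(\omega,b,x,\omega')\,db.\tag{11}$$

**Telescoping.** The incoming trace has measure $\sum_x\nu_{sx}=\nu_s$. By Eqs. (10) and (11), the part that passes line 4 is $\nu_sQ$. The loop is therefore entered with measure $\nu_s-\nu_sQ\ge0$.

It follows that $\nu_sQ^k$ decreases pointwise to a limit $\nu_\infty$. Dominated convergence gives $\nu_\infty Q=\nu_\infty$. The expected number of iterations started at each trace is

$$\sum_{k\ge0}(\nu_s-\nu_sQ)Q^k=\nu_s-\nu_\infty\le\nu_s.\tag{12}$$

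The total mass is at most $r(s)$. Summing over $s\in\mathcal V^t$ bounds the expected number of iterations by one, which also proves termination.

**The exit law.** Since $\nu_\infty Q=\nu_\infty$, an iteration started from $\nu_\infty$ has zero exit mass. By Eq. (12), the loop's exit measure therefore equals that of one iteration started from $\nu_s$. Including the fresh completion, this measure is

$$\Bigl[\nu_s(\omega)S_s(\omega,db)\,p(x\mid s)-\sum_{\omega'}M(\omega,b,x,\omega')\,db\Bigr]p(\zeta\mid sx).$$

Adding Eq. (10), summed over $\omega'$, gives Eq. (9) at depth $t$. At $t=0$ we obtain $Y\sim p$.

**Retained mass.** We have $\tau\ge t$ exactly when line 4 passes at all depths $t-1,\dots,0$. This is impossible along $s$ if $p(s)=0$. Otherwise, by Eqs. (9) and (2), the finite level at $s$ after depth $t$ has density $\pi_s(b)$. As long as the tests pass, the level at depth $j$ is $b/p_j(s)$. The tests use independent randomness, so

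$$\mu(s)=\int_0^\infty\prod_{j=0}^t\pi_{s_{1:j}}\bigl(b/p_j(s)\bigr)\,db.$$

Substituting $b=u\,p(s)$ and using $\pi_\varnothing(u)=\mathbf 1\{u\le1\}$ gives Eq. (3). □

### A.2 Proof of Verification from Importance Weights

**Balance.** Suppose $\eta_s(\omega)>0$ and $\nu_s(\omega)>0$. By symmetry of the $N$ draws,

$$T_s(b,\omega)=N\eta_s(\omega)\,\mathbb E\left[\frac{w_s(\omega)\mathbf 1\{b\le\hat r(s)\}}{N\hat r(s)}\,\middle|\,\omega_1=\omega\right]=\nu_s(\omega)\,\mathbb E\left[\frac{\mathbf 1\{b\le\hat r(s)\}}{\hat r(s)}\,\middle|\,\omega_1=\omega\right].$$

The last expectation is the density of the sampled level. If $\nu_s(\omega)=0$, both sides of Eq. (2) vanish. They also vanish if $\eta_s(\omega)=0<\nu_s(\omega)$, because the sampler then returns $\infty$. Theorem 1 therefore applies.

**Law and cost.** Here $\pi_s(b)=\Pr(\hat r(s)\ge b)$, so Eq. (3) is the tail integral for the expectation in Eq. (4). Lines 1 and 4 together use $L$ estimates, since the root needs none. The loops have at most $L$ iterations in expectation, and each uses at most two estimates.

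**Efficiency.** For covering guides, $\mathbb E_{\eta_s}w_s=r(s)$. The law of large numbers and bounded convergence give $\mathrm{BE}\to J(r)$.

For Eq. (5), assume $\mu_r(s)>0$ and put $D_j:=1-\hat r(s_{1:j})/r(s_{1:j})$, so that $D_0=0$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$, applied to each normalized weight, gives

$$\mathbb Ee^{\lambda D_j}\le e^{\lambda^2\kappa/(2N)}\qquad(\lambda>0).$$

By Jensen's inequality, $\mathbb E\max_jD_j\le\ln(L+1)/\lambda+\lambda\kappa/(2N)$. The best $\lambda$ gives $\sqrt{2\kappa\ln(L+1)/N}$. Finally, the minimum in Eq. (4) is at least $(1-\max_jD_j)\mu_r(s)$. □

### A.3 Proof for Several Drafts

By Eq. (9) at the root, each run's final level is uniform on $(0,1)$ and independent of its completed output. A choice based only on these levels therefore preserves $p$. The variable $u$ in Eq. (3) is the final level. A run with level $u$ is chosen with probability $(1-u)^{n-1}$, and there are $n$ runs. □

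## B PROOFS FOR BLACK-BOX SELECTORS

### B.1 Proof of the Planted-Coin Lemma

For a path $x\succeq s$ with $q(x)>0$, the probability of planting $x$ and obtaining heads is

$$\frac1K\sum_{k=1}^K\frac{q(x)}{q(s)}\Pr\bigl(\Gamma=k\mid X^{(k)}=x\bigr)=\frac{r(x)}{Kq(s)}.$$

Summing over $x\succeq s$ and normalizing proves both claims. □

### B.2 The Staged Rule

For fixed $(G_i)$, decreasing $v$ cannot turn a pass into a failure. Hence $\phi$ is nonincreasing.

Since $\delta_i\le1/2$, the Gamma Chernoff bounds give

$$\max\bigl\{\Pr(G_i>1+\delta_i),\ \Pr(G_i<1-\delta_i)\bigr\}\le e^{-k_i\delta_i^2/3}\le e_i:=\frac{4^{i-m}}{2L}.$$

We have $\sum_{i=1}^m\delta_ie_i\le\delta_m/L$. Also $k_i\ge9$, so $\mathbb E[1/G_i]=k_i/(k_i-1)\le9/8$.

Let $R_i(v)$ be the probability of reaching stage $i$, where stage $m+1$ means remaining undecided. Then $\int_0^\infty R_2=\frac32\mathbb E[1/G_1]\le2$. For $i\ge3$,

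$$\int_0^\infty R_i\le\int_0^\infty\Pr\bigl(|vG_{i-1}-1|\le\delta_{i-1}\bigr)\,dv=2\delta_{i-1}\mathbb E[1/G_{i-1}].$$

Consequently,

$$\int_0^\infty R_i(v)\,dv\le8\delta_i\qquad(2\le i\le m+1).\tag{13}$$

For the first stage, $\int_0^1R_1=1\le8\delta_1$.

When $v\le1$, failing at stage $i$ requires $G_i>1+\delta_i$. When $v\ge1$, passing at stage $i$ requires $G_i<1-\delta_i$. These events are independent of reaching stage $i$. Therefore

$$\int_0^1(1-\phi)\le\frac{8\delta_m}{L},\qquad\int_1^\infty\phi\le\frac{8\delta_m}{L}+8\delta_{m+1}\le12\delta_m.\tag{14}$$

Since $\delta_m\le\varepsilon/40$, it follows that $4/5\le c\le\bar c:=1+12\delta_m$.

### B.3 Balance

If $r(s)=0$, the test always fails and Eq. (2) is trivial. Otherwise $r(s)H_i/k_i$ has the law of $G_i$, so

$$\pi_s(b)=\phi\bigl(cb/r(s)\bigr)\,\mathbf 1\{b\ge\beta q(s)\}.\tag{15}$$

The paths attached to heads are independent of the times of the heads. By Lemma 4, $T_s(b,\omega)=\pi_s(b)\nu_s(\omega)/r(s)$.

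In the sampler, $G':=r(s)H/k_1$ has density proportional to $g^{-1}$ times the density of $G_1$. The proposed value $v=cb/r(s)=3U/(2G')$ thus has density

$$\mathbb E\bigl[\tfrac23G'\,\mathbf 1\{vG'\le\tfrac32\}\bigr]\ \propto\ \Pr(vG_1\le\tfrac32)=R_2(v).$$

Conditioned on passing the remaining stages, $v$ has density $\phi(v)/c$. The finite part of the returned level therefore has density $\pi_s(b)/r(s)$. This proves Eq. (2), and Theorem 1 gives losslessness.

### B.4 Block Efficiency

Define

$$h(s):=\sum_{j=1}^{|s|}q(s_{1:j})\,p_j(s),\qquad\text{so that}\qquad\sum_{s\in\mathcal V^{\le L}}h(s)=\sum_{t=1}^Lt\le L^2.$$

Fix $s$ with $\mu_r(s)>0$. Put $\rho_j:=r(s_{1:j})/p(s_{1:j})$ and $a:=\min_{0\le j\le|s|}\rho_j=\mu_r(s)/p(s)\le1$.

As $u$ ranges over $[0,a/\bar c]$, the value $cu/\rho_j$ ranges over an initial segment of $[0,1]$. Since $1-\phi$ is nondecreasing, Eq. (14) bounds its average on that segment by $8\delta_m/L$. A union bound gives

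$$\int_0^1\prod_{j=1}^{|s|}\phi(cu/\rho_j)\,du\ge\frac a{\bar c}(1-8\delta_m)\ge(1-20\delta_m)\,a.$$

The indicator in Eq. (15) at depth $j$ removes an interval of length at most $\beta q(s_{1:j})/p(s_{1:j})$. By Eq. (3),

$$\mu(s)\ge(1-\varepsilon/2)\,\mu_r(s)-\beta h(s).\tag{16}$$

This also holds when $\mu_r(s)=0$. Summing over $s$ and using $J(r)\ge1$ gives $\mathrm{BE}\ge(1-\varepsilon)J(r)$.

### B.5 Number of Calls

Since $2^m\le80/\varepsilon$,

$$W:=\sum_{i=1}^m\delta_ik_i=O\Bigl(\sum_{i=1}^m2^i\bigl(\ln(2L)+m-i\bigr)\Bigr)=O\bigl(\ln(2L)/\varepsilon\bigr).$$

Fix a nonempty prefix $z=sy$ with $q(z)>0$. At level $b$, stage $i$ stops at the $k_i$-th head or by time $3k_i/(2cb)\le2k_i/b$. Calls occur at rate $Kq(z)$. By optional stopping, the stage's expected cost is at most

$$Kq(z)\,k_i\min\{1/r(z),\,2/b\}.\tag{17}$$

**Samplers.** By line 1 and Eq. (12), $S_z$ is invoked at most $r(z)$ times in expectation. One invocation makes $\int R_2/c\le10\delta_1$ attempts in expectation, each beginning with $k_1-1$ heads. By Wald's identity and Eq. (13), it runs stage $i\ge2$ an expected $\int R_i/c\le10\delta_i$ times. The total expected cost is at most $10Kq(z)W$.

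**Later stages of tests.** Consider the expected counting measure of the finite levels submitted to $T_z$.

- From line 4, Eq. (9) gives density $\sum_xp(x\mid z)\pi_{zx}(b\,p(x\mid z))\le1$ and total mass at most $r(z)$. This contribution is absent if $|z|=L$.
- From line 7, Eq. (12) gives density at most $\pi_s(b/p(y\mid s))\le1$ and total mass at most $r(s)p(y\mid s)$. This contribution is absent if $p(y\mid s)=0$.

If $r(z)=0$, no later stage is reached. Otherwise stage $i\ge2$ runs at most $2\int R_i(cb/r(z))\,db\le20\delta_i\,r(z)$ times in expectation. These stages cost at most $20Kq(z)W$.

**First stages of tests.** Those from line 4 cost at most $Kq(z)k_1\le2Kq(z)W$. For line 7, put $\tilde r:=r+\beta q$. Calls are made only when $b\ge\beta q(z)$, and then

$$\min\{1/r(z),2/b\}\le\frac5{r(z)+2b}\le\frac5{\tilde r(z)+b}.$$

The right side decreases in $b$, and the levels have density at most one. The expected cost is therefore at most

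$$5Kq(z)k_1\int_0^{r(s)p(y\mid s)}\frac{db}{\tilde r(z)+b}\le5Kq(z)k_1\ln\Bigl(1+\frac{p(y\mid s)}{\tilde r(y\mid s)}\Bigr),$$

where $\tilde r(y\mid s):=\tilde r(sy)/\tilde r(s)$ is a probability distribution in $y$. Jensen's inequality gives

$$\sum_yq(y\mid s)\ln\frac{\tilde r(y\mid s)+p(y\mid s)}{\tilde r(y\mid s)}\le\ln2+\mathrm{KL}\bigl(q(\cdot\mid s)\,\|\,\tilde r(\cdot\mid s)\bigr).$$

Weight this by $q(s)$ and sum over $|s|<L$. By the chain rule, the divergences sum to $\mathrm{KL}\bigl(q\,\|\,\tilde r/(1+\beta)\bigr)\le\ln(1+1/\beta)$.

**Total.** Since $\sum_{1\le|z|\le L}q(z)=L$, the expected number of calls is at most

$$32KLW+5Kk_1\bigl(L\ln2+\ln(1+2L^2/\varepsilon)\bigr).$$

As $k_1=O(\ln(2L)+m)$, the second term is $O(KL\ln(2L)\ln^2(2/\varepsilon))$. Both terms are thus $O(KL\ln(2L)/\varepsilon)$, which completes the proof of Theorem 5. □

### B.6 Proof of Parallel Verification

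Let $N:=\lceil KL^2/\varepsilon^2\rceil$. The test flips the planted coin $N$ times, counts $B$ heads, and sets $\hat r(s)=Kq(s)B/N$. If $b\le\hat r(s)$, it returns the path of the first head, and otherwise it fails. The sampler counts $B'$ heads in $N-1$ flips and returns $UKq(s)(1+B')/N$.

With $\theta=r(s)/(Kq(s))>0$, we have $\Pr(1+B'=k)=k\Pr(B=k)/(N\theta)$. The sampled level therefore has density $\Pr(\hat r(s)\ge b)/r(s)$. The pair is balanced, so WV is lossless and Eq. (4) holds.

The estimate is unbiased, with variance at most $Kq(s)r(s)/N$. The inequality $[x-a]_+\le x^2/(4a)$ with $a=\varepsilon r(s)/2$ gives

$$\mathbb E\bigl[(1-\varepsilon/2)r(s)-\hat r(s)\bigr]_+\le\frac{Kq(s)}{2\varepsilon N}\le\beta q(s).$$

The bound is trivial when $r(s)=0$. Inserting it in Eq. (4) yields Eq. (16), and hence $\mathrm{BE}\ge(1-\varepsilon)J(r)$.

The flips at a prefix depend on neither the current level nor the current trace. Let $n:=\lceil L/\gamma\rceil$, and draw in advance the first $n$ loop tokens at each depth. The flips for line 1, line 4 and these iterations form one batch of at most $(2n+1)LN$ calls. By Theorem 1 and Markov's inequality, some loop exceeds $n$ iterations with probability at most $L/n\le\gamma$. In that event, continue with fresh calls. □

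## C PROOFS FOR THE LOWER BOUNDS

### C.1 The Retained-Mass Inequality

Let $|s|=t<L$. If $\tau<t$, then $Y_{t+1}$ is drawn from the target during completion. Losslessness gives

$$p(sx)=\Pr(Y\succeq sx,\ \tau\ge t)+\bigl(p(s)-\mu(s)\bigr)p(x\mid s).$$

The first term on the right is at least $\mu(sx)$, so $\mu(sx)\le\mu(s)p(x\mid s)$. Together with $\mu(s)\le r(s)$, this proves Eq. (1), whatever side information the verifier has. □

### C.2 Proof of the Selector Lower Bound

Write $\Pr_0$ and $\mathbb E_0$ for the run with the uniform selector.

**Alternative selectors.** Fix $t\in\{2,\dots,L\}$ and $s=zx\in\mathcal V^t$, where $x$ is the last token. Call a tuple *critical for $s$* if exactly one of its paths begins with $s_1$, and that path extends $z$ but not $s$.

For $\delta\in(0,1]$, define a selector as follows. On a critical tuple, it picks the distinguished path with probability $(1-\delta)/K$ and divides the remaining probability equally among the other slots. On every other tuple, it is uniform. Write $\Pr_\delta$ for the resulting run and $r_\delta$ for its proposal.

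A random tuple is critical with probability $Kp(z)\lambda$, where

$$\lambda:=(1-1/|\mathcal V|)^K\ge1-1/L\ge1/2.$$

No other path in a critical tuple extends $z$. Hence $r_\delta(z)=(1-\delta\lambda)p(z)$.

Let $E_s$ be the event that the selected path extends $s$. On $E_s$, the original tuple is not critical. So $E_s$ has probability $p(s)$ under both selectors, and the verifier's input has the same conditional law given $E_s$. Eq. (1) bounds the retained mass of $s$ under the alternative by $r_\delta(z)p(x\mid z)$. Therefore

$$\Pr\nolimits_\delta(\tau<t\mid E_s)\ge\delta\lambda.\tag{18}$$

Let $C_t$ count the calls that are critical for $X_{1:t}$, where $X$ is the selected path. The distinguished path in such a call first differs from $X$ at position $t$. Each call is thus counted for at most one $t$, and $\sum_{t=2}^LC_t\le C$.

**Proof of Eq. (7).** Take $\delta=1$. Given $E_s$, couple the two runs until the uniform selector picks the distinguished path in a critical call. This happens with probability at most $\mathbb E_0[C_t\mid E_s]/K$. By Eq. (18),

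$$\Pr\nolimits_0(\tau\ge t\mid E_s)\le\frac1L+\frac{\mathbb E_0[C_t\mid E_s]}K.$$

Average over $s$ and sum over $t=2,\dots,L$. Depths zero and one contribute at most two to BE, so $\mathrm{BE}\le3+\mathbb E_0[C]/K$.

**Proof of Eq. (8).** Take $\delta=24\varepsilon\le1/2$. The selectors agree on noncritical calls. On a critical call, the KL divergence from the uniform answer to the alternative is at most their $\chi^2$ divergence,

$$\frac{(\delta/K)^2}{\frac{1-\delta}K\bigl(1-\frac{1-\delta}K\bigr)}\le\frac{4\delta^2}K.$$

We use the change-of-measure inequality for adaptive sampling (Kaufmann et al., 2016, Lemma 1). It states that, for a procedure that halts almost surely, the expected sum of the per-call divergences under the first law is at least the binary divergence between the two probabilities of any event determined by the run. With $a:=\Pr_0(\tau<t\mid E_s)$ and $a':=\Pr_\delta(\tau<t\mid E_s)$, it gives

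$$\frac{4\delta^2}K\,\mathbb E_0[C_t\mid E_s]\ \ge\ \mathrm{KL}\bigl(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(a')\bigr)\ \ge\ -a-\ln\bigl(1-(1-e^{-1})a'\bigr)\ \ge\ \frac{a'}2-a.$$

The middle step is the variational inequality for KL divergence, applied to minus the indicator of the event.

By Eq. (18), $a'\ge\delta/2$. By hypothesis,

$$\sum_{t=1}^L\Pr\nolimits_0(\tau<t)=L+1-\mathrm{BE}\le\varepsilon(L+1)\le3\varepsilon(L-1).$$

Averaging over $s$ and summing over $t=2,\dots,L$ gives

$$\frac{4\delta^2}K\,\mathbb E_0[C]\ge(L-1)\Bigl(\frac\delta4-3\varepsilon\Bigr)=3\varepsilon(L-1).$$

Substituting $\delta=24\varepsilon$ proves Eq. (8). □

### C.3 Proof of the Sample-Only Bound

Assume $r(s)>0$, and run the same verifier on the proposal

$$r':=(1-1/n)\,r+(1/n)\,r(\cdot\mid X\succeq s).$$

Consider any list of $n$ paths whose first path extends $s$. Its probability under $r'$ is at least $(1-1/n)^{n-1}/(n\,r(s))\ge1/(e\,n\,r(s))$ times its probability under $r$. The retained mass of $s$ under $r'$ is therefore at least $\mu(s)/(e\,n\,r(s))$. By Eq. (1), it is at most $p(s)$, which proves the first claim.

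In the uniform case,

$$\mathrm{BE}\le\sum_{t\ge0}\min\{1,\ e\,n\,|\mathcal V|^{-t}\}\le\log_{|\mathcal V|}(en)+3.\qquad\square$$
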